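\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\uP}{\mathrm{P}}
\newcommand{\tilL}{\tilde{L}}
\newcommand{\errt}{\mathrm{err}_{\mathrm{SP}}}
\newcommand{\dCL}{\delta_{L,\,\textup{SP-CLT}}}
\newcommand{\define}{\triangleq}

\title{A Short Proof of the Error Decay Rate\\ of the Saddle-Point Accountant}
\author{Claude}
\date{Autonomous unpublished manuscript}

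\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Alghamdi et al.\ on the saddle-point accountant (SPA) for differential privacy. The theorem determines how fast the error bound of SPA decays under composition. Once the privacy loss is standardized, the saddle-point equation reads $x-1/x=b+o(1)$. The map $x\mapsto x-1/x$ expands distances, so one inequality locates the saddle-point, and completing a square gives the theorem. The proof uses only elementary calculus and covers the whole original range of parameters. It also needs one hypothesis fewer, and it shows that the exponent $\tau\to1$ in the original statement can be set equal to $1$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what the output of an algorithm can reveal about one record of its input. Private training of a machine learning model consults the same records many times~\cite{Abadi}, so its guarantee must be computed from those of the individual steps. A procedure for doing this is called a \emph{privacy accountant}, and it usually reports the following two parameters.

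\begin{definition}[$(\eps,\delta)$-DP~\cite{DMNS,DKMMN}]
A randomized algorithm $\calM$ satisfies $(\eps,\delta)$-DP when the difference $\BP[\calM(D)\in E]-e^{\eps}\,\BP[\calM(D')\in E]$ is at most $\delta$ for all events $E$ and all neighboring datasets $D,D'$.
\end{definition}

For a composition of $n$ mechanisms, the accountant has to evaluate the \emph{composition curve}
\begin{equation}\label{eq:curve}
\delta_L(\eps)\define\BE\Big[\big(1-e^{-(L-\eps)}\big)^+\Big],
\end{equation}
where $L=L_1+\dots+L_n$ is a sum of independent privacy loss random variables. Let $\mu$, $\sigma^2$, and $K(t)\define\log\BE[e^{tL}]$ be the mean, variance, and cumulant generating function (CGF) of $L$.

The \emph{saddle-point accountant} (SPA) of Alghamdi, Asoodeh, Calmon, Gomez, Kosut, Sankar, and Wei~\cite{SPA}, in its central limit version, tilts $L$ exponentially and replaces the tilted variable by a Gaussian. The tilt is the \emph{saddle-point} $t_0>0$, defined by
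\begin{equation}\label{eq:saddle}
\boxed{K'(t_0)=\eps+\frac1{t_0}+\frac1{1+t_0}.}
\end{equation}
The Berry--Esseen inequality bounds the error of this replacement by an explicit quantity $\errt(\eps)$. The main result on this bound, \cite[Theorem~7]{SPA}, is that for $\eps=\mu+b\sigma$ with $0<b=o(n^{1/6})$,
\begin{equation}\label{eq:original}
\boxed{\errt(\eps)\sim\frac{1.12\sqrt e\;\uP}{\V^{3/2}\,C(b)^{\tau}\sqrt n},
\qquad C(b)\define\exp\Big(\frac{b^2+b\sqrt{b^2+4}}{4}\Big),}
\end{equation}
for some $\tau<1$ with $\tau\to1$. Here $\V$ and $\uP$ are the limiting variance and third absolute central moment per mechanism.

We give a simpler proof of~\eqref{eq:original}, with the following features.
\begin{enumerate}
\item \textbf{One inequality locates the saddle-point.} In~\cite{SPA}, this takes an argument by contradiction, a cubic equation, a preliminary bound on its root, and a perturbed quadratic formula. We replace all four by a sign check and the inequality
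\begin{equation}\label{eq:expand}
|x-y|\le |x-y|\Big(1+\frac1{xy}\Big)=\Big|\Big(x-\frac1x\Big)-\Big(y-\frac1y\Big)\Big|,\qquad x,y>0.
\end{equation}
\item \textbf{There is no exponent $\tau$ to track.} Inequality~\eqref{eq:expand} determines $\sigma t_0$ up to a vanishing \emph{additive} error. This gives~\eqref{eq:original} with $\tau=1$, and the original form follows at once. The converse is not automatic, since $\tau\to1$ does not imply $C(b)^\tau\sim C(b)$ when $b\to\infty$.
\item \textbf{The mean plays no role.} We center $L$ at the outset, so the hypothesis of~\cite{SPA} on the growth of the mean is not needed.
\end{enumerate}

Section~\ref{sec:setup} fixes notation and describes earlier work. Section~\ref{sec:error} states the results. The proof of the decay rate is in Appendix~\ref{app:err}. To keep the account self-contained, Appendix~\ref{app:BE} also proves that $\errt$ bounds the error of SPA.

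\section{Setup and Related Work}\label{sec:setup}

We recall the objects that enter~\eqref{eq:original}. Dependence on $n$ is suppressed, limits are taken as $n\to\infty$, and $f\sim g$ means $f/g\to1$.

\paragraph{Privacy loss and composition.}
The \emph{privacy loss random variable} (PLRV) of a pair of distributions $P_j\ll Q_j$ is $L_j\define\log\frac{\mathrm dP_j}{\mathrm dQ_j}(X_j)$, where $X_j$ has law $P_j$. We take the $L_j$ independent and assume that their sum $L$ is not constant. When $(P_j,Q_j)$ is a dominating pair for the $j$th mechanism, the adaptive composition is $(\eps,\delta_L(\eps))$-DP~\cite{DRS,ZDW}. This fact motivates~\eqref{eq:curve} but is not used below.

\paragraph{Exponential tilting.}
As in~\cite{SPA}, the interval $\calC\define\{t>0:K(t)<\infty\}$ is assumed nonempty. Since $\BE[e^{-L}]\le1$, the convex function $K$ is also finite on $[-1,0]$. It is therefore smooth near $0$ and on the interior of $\calC$. The left side of~\eqref{eq:saddle} is nondecreasing in $t_0$ and the right side is strictly decreasing, so there is at most one saddle-point.

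\begin{definition}[Tilted variables]
For $t=0$ or $t$ in the interior of $\calC$, let $\tilL_1,\dots,\tilL_n$ be independent, where the law of $\tilL_j$ has density $u\mapsto e^{tu}/\BE[e^{tL_j}]$ with respect to that of $L_j$. Put
\[
\tilL\define\sum_{j=1}^n\tilL_j,\qquad
\uP_t\define\sum_{j=1}^n\BE\Big[\big|\tilL_j-\BE[\tilL_j]\big|^3\Big].
\]
\end{definition}

The law of $\tilL$ has density $e^{tu-K(t)}$ with respect to that of $L$. The first three derivatives at $t$ of the CGF of $L_j$ are the mean, variance, and third central moment of $\tilL_j$. Summing over $j$ gives
\begin{equation}\label{eq:cumulants}
K'(t)=\BE[\tilL],\qquad K''(t)=\operatorname{Var}[\tilL],\qquad |K'''(t)|\le\uP_t.
\end{equation}

\paragraph{The earlier proof.}
The only proof of~\eqref{eq:original} that we know is that of Alghamdi et al.~\cite[Appendices~D and~E]{SPA}.\footnote{SPA also appears in the conference paper~\cite{SPAconf}. Our numbering and comparisons refer to the arXiv text~\cite{SPA}; we have not compared against the appendices of~\cite{SPAconf}.} They first show $t_0\to0$ by contradiction along a subsequence, using the linear growth of $\mu$ and the auxiliary function $(K'(t)-\mu)/(t\sigma^2)$. They then clear denominators in~\eqref{eq:saddle} and treat the resulting cubic as a quadratic whose coefficients depend on its root. A preliminary bound on the root controls these coefficients, and the quadratic formula gives $\sigma t_0\sim a$, where
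\begin{equation}\label{eq:a}
a\define\frac{b+\sqrt{b^2+4}}2.
\end{equation}
Finally they expand $K(t_0)$, and the ratio $\sigma t_0/a$ survives in the answer through $\tau$.

The number $a$ and the use of $|K'''|\le\uP_t$ to control a Taylor remainder are taken from their proof. Our changes are to expand first, on an interval chosen in advance, and to apply~\eqref{eq:expand} to the saddle-point equation with its denominators left in place.

\paragraph{Tilting and normal approximation.}
Applying a normal approximation after tilting goes back to Cram\'er~\cite{Cramer}, as does the quadratic approximation of a standardized CGF in the range $o(n^{1/6})$; see~\cite[Chapter~XVI]{Feller}. Anade, Gorce, Mary, and Perlaza~\cite{Anade} use tilting and the Berry--Esseen inequality to bound the error of saddle-point approximations to distribution functions. We quote that inequality in the following form. It is used only in Appendix~\ref{app:BE} and plays no part in the proof of the decay rate.

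\begin{theorem}[Berry--Esseen inequality, with the constant of~\cite{Shevtsova}]\label{thm:classical}
Let $Y_1,\dots,Y_n$ be independent with finite third absolute moments, and let their sum $Y$ have variance $v>0$. If $Z$ has law $\calN(\BE[Y],v)$, then
\[
\sup_{y\in\BR}\big|\BP[Y>y]-\BP[Z>y]\big|\le\frac{0.56}{v^{3/2}}\sum_{j=1}^n\BE\big[|Y_j-\BE[Y_j]|^3\big].
\]
\end{theorem}

\section{Error Bound Analysis by Standardizing the Privacy Loss}\label{sec:error}

We first state the error bound for a general tilt, and then its decay rate at the saddle-point.

\subsection{The Error Bound for a General Tilt}

Fix $t$ in the interior of $\calC$, and let $Z$ have law $\calN(K'(t),K''(t))$. The approximation and the error term of~\cite{SPA} are
\begin{align}
\dCL(\eps)&\define e^{K(t)-\eps t}\;\BE\Big[e^{-t(Z-\eps)}\big(1-e^{-(Z-\eps)}\big)^+\Big],\label{eq:approx}\\
\errt(\eps)&\define e^{K(t)-\eps t}\cdot\frac{t^t}{(1+t)^{1+t}}\cdot\frac{1.12\,\uP_t}{K''(t)^{3/2}}.\label{eq:err}
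\end{align}

\begin{theorem}[{\cite[Theorem~5]{SPA}}]\label{thm:BE}
The inequality $|\delta_L(\eps)-\dCL(\eps)|\le\errt(\eps)$ holds for every $\eps\ge0$ and every tilt $t$ in the interior of $\calC$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:BE}.
\end{proof}

\subsection{Decay Rate of the Error Bound at the Saddle-point}

From here on we work under the following hypothesis.

\begin{assumption}\label{ass}
There exist constants $\V>0$ and $\uP$ with the following property. Along every sequence of tilts $0\le t=o(n^{-1/3})$, the value $K(t)$ is finite for large $n$, and
\[
K''(t)/n\to\V,\qquad \uP_t/n\to\uP.
\]
\end{assumption}

\begin{remark}
This is \cite[Assumption~1]{SPA} without the requirement that $K'(t)/n$ have a positive limit. Finiteness of $K(t)$ is implicit there, since the tilted variables must be defined. Jensen's inequality gives $\uP_0/n\ge(\sigma^2/n)^{3/2}$, so $\uP\ge\V^{3/2}>0$. The $L_j$ need not be identically distributed.
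\end{remark}

\paragraph{The decay rate.}
The main theorem is as follows.

\begin{theorem}\label{thm:err}
Let $\eps=\mu+b\sigma$ with $0<b=o(n^{1/6})$. The saddle-point $t_0$ exists for all large $n$, and with the tilt $t=t_0$,
\begin{equation}\label{eq:main}
\errt(\eps)\sim\frac{1.12\sqrt e\;\uP}{\V^{3/2}\,C(b)\sqrt n}.
\end{equation}
In particular, \eqref{eq:original} holds with $\tau=1-1/n$, which satisfies $\tau<1$ and $\tau\to1$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:err}.
\end{proof}

\paragraph{Location of the saddle-point.}
The same argument yields an additive form of the relation $\sigma t_0\sim a$ of \cite[Proposition~8]{SPA}.

\begin{proposition}\label{prop:t}
In the setting of Theorem~\ref{thm:err}, with $a$ as in~\eqref{eq:a},
\[
\sigma t_0=a+O\big((b+2)^3/\sqrt n\big).
\]
\end{proposition}
\begin{proof}
This is~\eqref{eq:location} in Appendix~\ref{app:err}.
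\end{proof}

\begin{remark}
The specific exponent given in~\cite{SPA} is $\tau=(2-\tau_0)\tau_0$ with $\tau_0=\sigma t_0/a$. Our result covers this choice too. Since $\log C(b)=ab/2$ and $b<a$,
\[
0\le(1-\tau)\log C(b)=\frac{b}{2a}\,(\sigma t_0-a)^2\to0,
\]
and so $C(b)^\tau\sim C(b)$.
\end{remark}

\section{Conclusion}

We have derived the error decay rate of SPA from a Taylor expansion of the standardized CGF, the fact that $x\mapsto x-1/x$ expands distances, and a completed square. The argument recovers the theorem of Alghamdi et al.\ on its full range. It also shows that their hypothesis on the mean and their exponent $\tau$ can both be dropped.

\appendix

\section{Proof of Theorem~\ref{thm:BE}}\label{app:BE}

We follow \cite[Appendix~B]{SPA}, with the standard integration by parts in place of level sets. Put $f(u)\define e^{-tu}(1-e^{-u})^+$. Changing measure in~\eqref{eq:curve} gives $\delta_L(\eps)=e^{K(t)-\eps t}\,\BE[f(\tilL-\eps)]$.

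On $(0,\infty)$, the derivative $f'(u)=e^{-tu}\big((1+t)e^{-u}-t\big)$ changes sign once, at $e^{-u}=t/(1+t)$. There $f$ equals $t^t/(1+t)^{1+t}$. Since $f$ vanishes at $0$ and at $\infty$,
\[
\int_0^\infty|f'(u)|\,du=\frac{2\,t^t}{(1+t)^{1+t}}.
\]
Writing $f(y)=\int_0^\infty f'(u)\mathbf 1\{y>u\}\,du$ and using Fubini's theorem, we get
\[
\delta_L(\eps)-\dCL(\eps)=e^{K(t)-\eps t}\int_0^\infty f'(u)\Big(\BP[\tilL>\eps+u]-\BP[Z>\eps+u]\Big)\,du.
\]
By~\eqref{eq:cumulants} and Theorem~\ref{thm:classical}, the difference of probabilities is at most $0.56\,\uP_t/K''(t)^{3/2}$ in absolute value. The right side is therefore at most $\errt(\eps)$ in absolute value.\qed

\section{Proof of Theorem~\ref{thm:err} and Proposition~\ref{prop:t}}\label{app:err}

Let $n$ be large and put $r\define(b+2)^3/\sqrt n$, so that $r\to0$. By~\eqref{eq:a}, we have $a>1$, $a-1/a=b$, and $\log C(b)=ab/2$.

\paragraph{Standardizing.}
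Let $\psi(x)\define K(x/\sigma)-\mu x/\sigma$ be the CGF of $(L-\mu)/\sigma$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. Assumption~\ref{ass} at $t=0$ gives $\sigma^2\sim n\V$, so $T\define(b+2)/\sigma=o(n^{-1/3})$. Hence $K(2T)<\infty$, and $K$ is smooth on $[0,T]$. Applying~\eqref{eq:cumulants} and Assumption~\ref{ass} at a maximizer of $|K'''|$ on $[0,T]$ shows that this maximum is $O(n)$. Thus $\psi'''=O(n^{-1/2})$ uniformly on $[0,b+2]$, and Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\psi(x)=\frac{x^2}2+O(r),\qquad\psi'(x)=x+O(r),\qquad\text{uniformly for }0\le x\le b+2.
\end{equation}

\paragraph{Locating the saddle-point.}
Subtract $\mu$ from both sides of~\eqref{eq:saddle} and divide by $\sigma$. In terms of $x_0=\sigma t_0$, the equation becomes $g(x_0)=b$, where
\[
g(x)\define\psi'(x)-\frac1x-\frac1{\sigma+x}=x-\frac1x+O(r)\qquad\text{uniformly for }0<x\le b+2.
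\]
Here we used~\eqref{eq:taylor} and $1/\sigma=O(r)$. Since $g(0^+)=-\infty$ and $g(b+2)\ge b+\frac32-O(r)>b$, the solution $x_0$ exists and lies in $(0,b+2)$. By~\eqref{eq:expand} with $y=a$,
\begin{equation}\label{eq:location}
|x_0-a|\le\Big|x_0-\frac1{x_0}-b\Big|=O(r).
\end{equation}

\paragraph{Completing the square.}
Since $a-b=1/a\in(0,1)$, estimate~\eqref{eq:location} gives $(x_0-b)^2=(a-b)^2+O(r)$. Using~\eqref{eq:taylor} and then $a^2=1+ab$, we obtain
\[
K(t_0)-\eps t_0=\psi(x_0)-bx_0=\frac{(x_0-b)^2-b^2}2+O(r)=\frac{1-ab}2+O(r).
\]
So the first factor in~\eqref{eq:err} is asymptotic to $\sqrt e/C(b)$. Since $0<t_0<T=o(n^{-1/3})$, the second factor tends to $1$, and by Assumption~\ref{ass} the third is asymptotic to $1.12\,\uP/(\V^{3/2}\sqrt n)$. This proves~\eqref{eq:main}. Finally, $C(b)^{1/n}=e^{ab/(2n)}\to1$, which gives~\eqref{eq:original} with $\tau=1-1/n$.\qed

\end{document}
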